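\documentclass[12pt]{article}

\usepackage[left=0.8in, textwidth=6.9in, textheight=9.0in, top=1.0in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\Real}{\mathbb R}
\newcommand\norm[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\calD{{\mathcal D}}
\def\calE{{\mathcal E}}
\def\bff{{\mathbf f}}
\def\bfx{{\mathbf x}}
\def\bfphi{{\boldsymbol\phi}}

\title{\LARGE \bf A Short Proof of the Integral Form Solution to Zubov's Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a theorem of Kang, Sun and Xu: for a closed, possibly unbounded, uniformly asymptotically stable set, the hyperbolic tangent of a suitable cost integrated along trajectories solves Zubov's equation. In Theorem \ref{thm_main}, we give a short proof of the full result. The solution is a uniform limit, on the whole state space, of its finite-horizon truncations. This fact takes four lines to prove, and it replaces the separate arguments used so far for the interior, the boundary and the exterior of the domain of attraction. The proof uses neither the stability hypothesis nor the openness of the domain. Both are recovered as consequences, together with an error bound for the truncations.
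\end{abstract}

\section{Introduction}
For a system of ordinary differential equations (ODEs), a Lyapunov function usually certifies only a part of the domain of attraction (DOA). A solution of Zubov's equation \cite{zubov} describes all of it, as the set on which the function is less than one. Constructing Lyapunov functions by integration along trajectories is classical \cite{massera,vannelli,zubov}, and the construction extends to perturbed systems \cite{camilli}. Kang, Sun and Xu \cite[Theorem 2]{kang} proved that if $I(\bfx)$ is the total cost of the trajectory starting at $\bfx$, then $V=\tanh(\alpha I)$ solves Zubov's equation. Their theorem covers closed invariant sets that need not be compact. The formula is used to generate data for learning the DOA \cite{kang,liu1,liu2}.

The existing proofs study the unbounded function $I$ first and apply the hyperbolic tangent last. In \cite{kang}, the openness of the DOA is quoted from stability theory. Four arguments then show that $I$ is finite in the DOA, continuous there, infinite outside, and divergent at the boundary. The continuity of $V$ is assembled from these cases. Liu, Meng, Fitzsimmons and Zhou follow the same plan for compact sets \cite[Propositions 1--2]{liu1}, where the boundary is handled by a subsequence argument on entry times. They state the corresponding results for equilibria in \cite{liu2}.

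In this paper, we apply the hyperbolic tangent over a finite horizon and then let the horizon grow. A trajectory either comes close to the invariant set, after which little cost remains, or stays away and accumulates so much cost that the hyperbolic tangent is nearly saturated. In both cases the truncation error is small, and there is no need to know where the initial state lies relative to the DOA. The results are: (a) a proof of the theorem of \cite{kang} in which one inequality gives continuity everywhere, and hence the boundary condition; (b) the removal of the stability hypothesis; (c) a truncation error bound valid on all of $\Real^n$.

Several ingredients come from earlier work. The splitting identity (\ref{eq_split}) and the differentiation along trajectories are standard. The travel-time estimate in Lemma \ref{lemma1}(2) is the one used in \cite{kang,liu1}. The two cases in Lemma \ref{lemma1}(1) parallel the two stopping tests in Algorithm 1 of \cite{kang}. Finite-horizon approximations have been studied as a numerical tool in \cite{meng,tang} and, in discrete time, in \cite{xue}. In particular, Tang \cite[Theorem 3.4]{tang} proves uniform exponential convergence for an exponentially stable equilibrium in a compact state space, when the cost is sufficiently large away from the equilibrium. That work also balances decay near the equilibrium against cost accumulated far from it, and it quotes the basic properties of $I$ from \cite{liu2}. Our observation is that uniform convergence needs none of these extra hypotheses or prior results, so it can be the first step of the proof. Finally, deducing stability from integral bounds is a known principle \cite{mironchenko,teel}.

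\section{The integral form solution as a uniform limit}
\label{sec_proof}
We work in the setting of \cite{kang}. Let $\bfphi(t,\bfx)$ be the solution of
\begin{equation}
\label{eq_sys}
\dot\bfx=\bff(\bfx), \qquad \bfx\in\Real^n,
\end{equation}
with $\bfphi(0,\bfx)=\bfx$. Let $\calE$ be a nonempty closed set that is invariant, meaning that $\bfphi(t,\calE)\subset\calE$ for $t\geq 0$. We write $d(\bfx,\calE)$ for the Euclidean distance to $\calE$, and
\[
B_\delta(\calE)=\{\bfx;\; d(\bfx,\calE)<\delta\}, \qquad
\calD=\Big\{\bfx;\; \lim_{t\to\infty} d(\bfphi(t,\bfx),\calE)=0\Big\}.
\]
The set $\calD$ is the DOA.

\begin{definition}
(a) The set $\calE$ is stable if every $\epsilon>0$ admits a $\delta>0$ such that trajectories starting in $B_\delta(\calE)$ never leave $B_\epsilon(\calE)$.\\
(b) It is uniformly asymptotically stable if it is stable and, as $t\to\infty$, $d(\bfphi(t,\bfx),\calE)\to 0$ uniformly on some $B_\delta(\calE)$.\\
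(c) It is uniformly attracting if, for some $\delta>0$, every $h\in(0,\delta)$ admits $T,\gamma>0$ such that $d(\bfphi(t,\bfx),\calE)>\gamma$ for $0\leq t\leq T$ and $h<d(\bfx,\calE)<\delta$.
\end{definition}

\noindent\textbf{Assumption 1}. The vector field $\bff$ is locally Lipschitz, every solution exists for all $t\geq 0$, and $\bff$ is bounded on some $B_\delta(\calE)$.
\medskip

\noindent\textbf{Assumption 2}. The cost $W:\Real^n\to\Real$ is continuous, zero on $\calE$ and positive elsewhere. It tends to zero as $d(\bfx,\calE)\to 0$. For each $\delta>0$, it has a positive lower bound on the set where $d(\bfx,\calE)>\delta$.
\medskip

The cost up to time $t$ and the total cost are
\begin{equation}
\label{eq_cost}
z(t,\bfx)=\int_0^t W(\bfphi(s,\bfx))\,ds, \qquad
I(\bfx)=\int_0^\infty W(\bfphi(s,\bfx))\,ds\in[0,\infty].
\end{equation}

\noindent\textbf{Assumption 3}. The function $I$ is finite on some $B_\delta(\calE)$, and $I(\bfx)\to 0$ as $d(\bfx,\calE)\to 0$.
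\medskip

We recall Zubov's theorem in the form given in \cite{kang}. It specifies what is meant by a solution; its conclusion is not used below.

\begin{theorem}
\label{thm_zubov}
(Zubov \cite{zubov}) Under Assumption 1, let $\calE$ be uniformly asymptotically stable and uniformly attracting. An open set $\Omega$ containing some $B_\delta(\calE)$ equals $\calD$ exactly when there are continuous functions $V$ on $\Omega$ and $\Psi$ on $\Real^n$ with the following properties.
\begin{enumerate}[label={(\arabic*)}]
\item $0<V<1$ on $\Omega\setminus\calE$.
\item $\Psi=0$ on $\calE$ and $\Psi>0$ on $\Real^n\setminus\calE$.
\item Both $V(\bfx)$ and $\Psi(\bfx)$ tend to zero as $d(\bfx,\calE)\to 0$.
\item For each small $\delta>0$, both $V$ and $\Psi$ have positive lower bounds where $d(\bfx,\calE)\geq\delta$.
\item $V(\bfx)\to 1$ as $\bfx\in\Omega$ tends to any point of $\bar\Omega\setminus\Omega$.
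\item For $\bfx\in\Omega$, the function $t\mapsto V(\bfphi(t,\bfx))$ is differentiable, and
\[
\frac{d}{dt}V(\bfphi(t,\bfx))\Big|_{t=0}=-\Psi(\bfx)(1-V(\bfx)).
\]
\end{enumerate}
\end{theorem}

Fix $\alpha>0$. With the convention $\tanh\infty=1$, the functions introduced in \cite{kang} are
\begin{equation}
\label{eq_V}
V(\bfx)=\tanh(\alpha I(\bfx)), \qquad \Psi(\bfx)=\alpha(1+V(\bfx))W(\bfx).
\end{equation}
The next statement is Theorem 2 of \cite{kang}, without its hypothesis that $\calE$ is uniformly asymptotically stable.

\begin{theorem}
\label{thm_main}
Under Assumptions 1--3, the functions $V$ and $\Psi$ in (\ref{eq_V}) are continuous on $\Real^n$ and have properties (1)--(6) of Theorem \ref{thm_zubov} with $\Omega=\calD$. Moreover, $\calD=\{\bfx;\; V(\bfx)<1\}$.
\end{theorem}

The proof rests on two estimates. To state them, we name the constants supplied by the assumptions. Let $\rho(\delta)$ be the supremum of $I$ on $B_\delta(\calE)$, so that $\rho(\delta)\to 0$ as $\delta\to 0$. Let $\gamma(\delta)>0$ be a lower bound of $W$ outside $B_\delta(\calE)$, given by Assumption 2 with $\delta/2$. Fix $\delta_0,K>0$ such that $\rho(\delta_0)<\infty$ and $\norm{\bff}\leq K$ on $B_{\delta_0}(\calE)$. Since $\bfphi(s,\bfphi(t,\bfx))=\bfphi(t+s,\bfx)$, splitting the integral at time $t\geq 0$ gives
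\begin{equation}
\label{eq_split}
I(\bfx)=z(t,\bfx)+I(\bfphi(t,\bfx)),
\end{equation}
whether or not $I(\bfx)$ is finite.

\begin{lemma}
\label{lemma1}
Let $V_T(\bfx)=\tanh(\alpha z(T,\bfx))$. Under Assumptions 1--3, the following hold for $0<\delta\leq\delta_0$.
\begin{enumerate}[label={(\arabic*)}]
\item For all $\bfx\in\Real^n$ and $T>0$,
\begin{equation}
\label{eq_key}
0\leq V(\bfx)-V_T(\bfx)\leq\max\big\{\alpha\rho(\delta),\; 1-\tanh(\alpha\gamma(\delta)T)\big\}.
\end{equation}
\item If $d(\bfx,\calE)\geq\delta$, then $I(\bfx)\geq c(\delta)$, where $c(\delta)=\delta\gamma(\delta/2)/(2K)>0$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof}.
(1) The function $\tanh$ is increasing, $1$-Lipschitz and at most $1$. In particular, $V_T\leq V\leq 1$. If $\bfphi(t,\bfx)\in B_\delta(\calE)$ for some $t\in[0,T]$, then (\ref{eq_split}) gives $I(\bfx)\leq z(T,\bfx)+\rho(\delta)$, so $V(\bfx)-V_T(\bfx)\leq\alpha\rho(\delta)$. Otherwise $z(T,\bfx)\geq\gamma(\delta)T$, so $V(\bfx)-V_T(\bfx)\leq 1-\tanh(\alpha\gamma(\delta)T)$.

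(2) For $t\geq 0$ we have
\begin{equation}
\label{eq_speed}
d(\bfphi(t,\bfx),\calE)\geq\delta-Kt.
\end{equation}
This is trivial if $\bfphi(t,\bfx)\notin B_\delta(\calE)$. Otherwise, let $s$ be the last time before $t$ at which the trajectory lies in the closed set $\Real^n\setminus B_\delta(\calE)$. Its speed on $(s,t]$ is at most $K$, which gives (\ref{eq_speed}). Hence $W(\bfphi(t,\bfx))\geq\gamma(\delta/2)$ for $0\leq t\leq\delta/(2K)$, and integration gives the claim.
$\blacksquare$
\medskip

\noindent{\it Proof of Theorem \ref{thm_main}}.
Each $V_T$ is continuous, because $W\circ\bfphi$ is jointly continuous and $[0,T]$ is compact. Taking $\delta$ small and then $T$ large in (\ref{eq_key}) shows that $V_T\to V$ uniformly on $\Real^n$. Thus $V$ and $\Psi$ are continuous on $\Real^n$.

Next, for every $\bfx\in\Real^n$,
\begin{equation}
\label{eq_chain}
\bfx\in\calD \iff \lim_{t\to\infty}I(\bfphi(t,\bfx))=0 \iff I(\bfx)<\infty .
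\end{equation}
The first equivalence is Assumption 3 in one direction and Lemma \ref{lemma1}(2) in the other. The second holds because $I(\bfphi(t,\bfx))$ is the tail of the integral $I(\bfx)$, by (\ref{eq_split}). Therefore $V<1$ on $\calD$ and $V=1$ off $\calD$. Property (5) now follows from the continuity of $V$.

Properties (1)--(4) are read off from $V<1$ on $\calD$, Assumptions 2 and 3, and the bounds
\[
\alpha W\leq\Psi\leq 2\alpha W, \qquad 0\leq V\leq\alpha I, \qquad
V\geq\tanh(\alpha c(\delta))>0 \ \mbox{ outside } B_\delta(\calE),
\]
the last of which holds for $0<\delta\leq\delta_0$ by Lemma \ref{lemma1}(2).

Finally, for $\bfx\in\calD$, (\ref{eq_split}) gives $V(\bfphi(t,\bfx))=\tanh\big(\alpha I(\bfx)-\alpha z(t,\bfx)\big)$. This function of $t$ is continuously differentiable, and its derivative at $t=0$ is
\[
-\alpha\big(1-V(\bfx)^2\big)W(\bfx)=-\Psi(\bfx)(1-V(\bfx)).
\]
This is property (6).
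$\blacksquare$
\medskip

\noindent\textbf{Remark}. The solution $\bfphi(t,\bfx)$ also exists for small $t<0$, and (\ref{eq_split}) remains true there. So the derivative in property (6) may be read as two-sided.
\medskip

\noindent\textbf{Remark}. It is essential to apply $\tanh$ before passing to the limit. Near a boundary point of $\calD$, each $z(T,\cdot)$ is bounded while $I$ is unbounded on $\calD$. Hence the convergence $z(T,\cdot)\to I$ is not uniform on $\calD$ if such a point exists.

\section{Consequences for stability and computation}
The facts from stability theory that were not needed in Section \ref{sec_proof} follow from the same estimates.

\begin{corollary}
\label{cor1}
Under Assumptions 1--3, the set $\calD$ is open and contains $B_{\delta_0}(\calE)$. The set $\calE$ is uniformly asymptotically stable and uniformly attracting.
\end{corollary}

\noindent{\it Proof}.
The first claim holds because $\calD=\{V<1\}$, $V$ is continuous and $\rho(\delta_0)<\infty$. Given $0<\epsilon\leq\delta_0$, choose $0<\delta\leq\delta_0$ with $\rho(\delta)<c(\epsilon)$. By (\ref{eq_split}), $I$ does not increase along trajectories. By Lemma \ref{lemma1}(2), a trajectory that meets $B_\delta(\calE)$ therefore stays in $B_\epsilon(\calE)$ from then on. This proves stability. Fix $T>\rho(\delta_0)/\gamma(\delta)$. Every trajectory starting in $B_{\delta_0}(\calE)$ meets $B_\delta(\calE)$ by time $T$, since otherwise its cost would exceed $\rho(\delta_0)$. This proves uniform convergence to $\calE$. Lastly, if $0<h<d(\bfx,\calE)<\delta_0$, then (\ref{eq_speed}) with $\delta=h$ gives $d(\bfphi(t,\bfx),\calE)>h/3$ for $0\leq t\leq h/(2K)$.
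$\blacksquare$
\medskip

The function $V_T$ is what an ODE solver approximates when it integrates the augmented system $\dot\bfx=\bff(\bfx)$, $\dot z=W(\bfx)$, $z(0)=0$, of \cite{kang} over $[0,T]$. Since $1-\tanh s\leq 2e^{-2s}$, inequality (\ref{eq_key}) gives one horizon that serves every initial state, however close to the boundary of $\calD$.

\begin{corollary}
Under Assumptions 1--3, let $0<\epsilon<1$ and choose $0<\delta\leq\delta_0$ with $\alpha\rho(\delta)\leq\epsilon$. Then $0\leq V-V_T\leq\epsilon$ on $\Real^n$ whenever
\[
T\geq\frac{\ln(2/\epsilon)}{2\alpha\gamma(\delta)}.
\]
\end{corollary}

The bound on $\bff$ enters the proof of Theorem \ref{thm_main} only through Lemma \ref{lemma1}(2). The following example shows that this hypothesis, unlike stability, cannot be dropped.
\medskip

\noindent\textbf{Example 1}. Let $\calE$ be the $x_1$-axis in $\Real^2$, let $W(\bfx)=x_2^2$, and take
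\[
\dot x_1=0, \qquad \dot x_2=-(1+x_1^2)x_2 .
\]
Then $d(\bfphi(t,\bfx),\calE)\leq e^{-t}d(\bfx,\calE)$ and $I(\bfx)=x_2^2/(2+2x_1^2)$. The set $\calE$ is uniformly asymptotically stable, and Assumptions 1--3 hold except for the boundedness of $\bff$ near $\calE$. For every $\delta>0$, $V(x_1,\delta)\to 0$ as $x_1\to\infty$, so property (4) fails.

\section{Conclusions}
The integral form solution of Kang, Sun and Xu is a uniform limit of continuous finite-horizon functions on the whole state space. Once this is known, its behavior at the boundary of the DOA requires no argument of its own. The remaining conditions of Zubov follow from a travel-time bound and the splitting of an integral. The proof applies to closed invariant sets, bounded or not, and takes from ODE theory only the flow property and continuous dependence on initial states. It also shows that the stability hypothesis of the original theorem is implied by the other assumptions.

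\end{document}
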